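# GENERALIZED RANDOM MEAN FIELD MODELS WITH ARBITRARILY MANY PATTERNS: A PARISI FORMULA WITH JUMPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $N$ Ising spins whose energy is a convex Lipschitz function of their overlaps with $M$ random patterns. The pattern entries are i.i.d., bounded, centred and of variance one. We prove a variational formula for the free energy at every temperature, provided the function is a maximum of at most $e^{KN}$ affine functions, with $K$ fixed. No symmetry or product structure is assumed, and $M$ is unrestricted. When $M\le\alpha N$, every convex Lipschitz function is covered. In the formula the spins are replaced by a one-site Parisi functional whose Brownian field is interrupted by jumps distributed like the pattern entries. The potential enters through a stochastic control problem in $\mathbb R^M$.

## Table of Contents

1. Introduction
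2. The models and their free energy
3. Nested means
4. Gaussian couplings
5. Spins coupled to random lists
6. Condensed patterns and proof of the results

References

## 1. Introduction

Thirty years ago Bovier and Gayrard [BG] proposed to view the Hopfield model [PF, Ho] as one member of a large family, the *generalized random mean field models*. In this family the Hamiltonian is $-NE(m(\sigma))$, where $m(\sigma)\in\mathbb R^M$ is the vector of overlaps with the patterns, $E$ is a potential, usually convex, and $M$ grows with $N$. Their large deviation method is accurate when $M/N$ is small. For quadratic $E$ it led them, after Talagrand [T2], to a proof of the replica symmetric solution of [AGS] in part of the phase diagram. Large loads and replica symmetry breaking remained out of reach.

The Parisi formula [G, T3] did not change this, because these models lead to bipartite spin glasses, where Guerra's bound is not available. The obstacle was removed only recently. Non-convex spin glasses with product or spherical reference measures were solved in [CIM, CM, BM, CHI], and Gaussian perceptrons with bounded separable potentials in [O]. For the Hopfield model at linear load, a formula for Gaussian patterns was announced in [CCM], existence of the limit was shown in [BD], and the limit for Bernoulli patterns was identified in [A+]. These works concern highly symmetric potentials and $M$ proportional to $N$. The theory of associative memory has meanwhile turned to particular potentials with exponentially many patterns [D+, R+, LM].

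Here we return to the general family. We determine the free energy at every temperature, for Ising spins, bounded i.i.d. standardized patterns, any $M$, and any convex Lipschitz potential with at most exponentially many affine pieces (Theorem 2.1). At linear load the restriction on the pieces disappears (Corollary 2.2).

The law of the patterns is felt through the few *condensed* patterns, those on which the slope of $E$ has a macroscopic coordinate. At linear load there are polynomially many ways to choose them, so they can be frozen and treated as external fields, as in [A+]. With exponentially many candidates this fails. The system selects atypical patterns, the admissible selections form an arbitrary hypergraph, and the selection interacts with the glassy field of all the other patterns. We show that each condensed pattern then becomes a non-Gaussian jump in the Parisi recursion, at a level which is itself optimized.

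Two arguments carry the proof. Lemma 6.3 decouples the condensed patterns from the potential. Lemma 4.2 replaces symmetry by a repeated halving of configuration space. Other ideas are borrowed. The interpolation is Guerra's [G], and convexity in the Parisi measure is from [AC, JT]. Suprema over processes appear in the un-inverted formula of [Mo], and comparisons with one-species models in [BS]. Log-concavity was already the main tool in Section 8 of [BG]. A Brascamp–Lieb estimate conditional on the sampled configuration is used in [I], and [A+] describes the related methods for models with transitive symmetry. Non-Gaussian recursions occur for random energy models in [BK]. The sampling argument of Section 5 is standard in information theory [HJMR].

Section 2 states the results, and Section 3 collects facts on iterated exponential means. Section 4 treats Gaussian couplings with arbitrary weights. Section 5 produces the jumps, and Section 6 assembles the proof. We do not treat non-convex potentials or the $p$-spin models with $M\sim N^{p-1}$, $p>2$, and we do not analyse the optimizers.

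## 2. The models and their free energy

### 2.1. Definitions.

Let $\xi_i^\mu$, $i\le N$, $\mu\le M$, be i.i.d. with a law $\varrho$ of bounded support, mean zero and variance one. For $\sigma\in\{-1,1\}^N$ put $m_\mu(\sigma)=N^{-1}\sigma\cdot\xi^\mu$ and
$$Z=\mathbb E_\sigma\, e^{\beta NE(m(\sigma))},$$
where $\mathbb E_\sigma$ is the uniform average. We say that $E$ has *complexity at most $K$* if
$$E(m)=\max_{y\in T}\{y\cdot m-\chi(y)\},\qquad |T|\le e^{KN},\tag{2.1}$$
where $T$ lies in the Euclidean unit ball of $\mathbb R^M$ and $\chi$ is any real function. Other Lipschitz constants are absorbed in $\beta$. For $T'\subset T$, let $Z(T')$ be the partition function with the maximum restricted to $T'$. Outside Section 4, constants $C,c>0$ depend only on $\beta,K,\varrho$.

### 2.2. The variational problem.

Let $X$ be a function of independent variables $z_1,\dots,z_p$, which carry *exponents* $\zeta_l>0$. Its *nested mean* is $\mathcal N[X]=X_0$, where
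$$X_p=X,\qquad X_{l-1}=\zeta_l^{-1}\ln\mathbb E_{z_l}e^{\zeta_lX_l}.\tag{2.2}$$
Unless an order is prescribed, the variables are *sorted* so that $\zeta_1\le\dots\le\zeta_p$. The order among equal exponents is immaterial.

Let $\mathcal C$ be the compact set of convex functions $\varphi$ on $[0,1]$ with $\varphi(0)=0$ and slopes in $[0,1]$. Conjugation, $\varphi^*(a)=\max_{0\le b\le1}(ab-\varphi(b))$, is an isometric involution of $\mathcal C$ for the uniform norm.

**The spin.** Let $\pi$ be a finitely supported probability on $[0,1]$ with an atom at $0$, and put $\zeta(s)=\pi[0,s]$. Let $\theta\in(0,\infty)^k$. Consider the following independent variables:

- the increments of a real Brownian motion $b$ over the intervals where $\zeta$ is constant, with the values of $\zeta$ as exponents;
- a uniform sign $\sigma$, with exponent $1$;
- *jumps* $\eta_1,\dots,\eta_k$ of law $\varrho$, with exponents $\theta_1,\dots,\theta_k$.

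For $\varphi\in\mathcal C$, $h\in\mathbb R^k$ and $r\in[0,\infty)^k$ define
$$\mathcal S_\varphi(h,r)=\inf_{\pi,\theta}\Big\{\mathcal N\big[\beta\sigma(b_1+h\cdot\eta)\big]+\sum_{j=1}^k\frac{r_j}{\theta_j}+\frac{\beta^2}2\int(\varphi-1)\,d\pi\Big\}.\tag{2.3}$$
This function is finite. It is $C$-Lipschitz in $\varphi$, and in $h$ for the $\ell_1$-norm. In $r$ it is non-decreasing, concave and upper semicontinuous, hence continuous. It is therefore uniformly continuous on compact sets.

**The potential.** Fix $k$, adding idle coordinates if $M<k$. For $y\in T$ let $\mu_1(y),\dots,\mu_k(y)$ be the positions of the $k$ coordinates of largest modulus, with ties broken by index. Let $h(y)\in\mathbb R^k$ list these coordinates, and let $\hat y$ be $y$ with these coordinates set to zero. Give each pattern an independent standard exponential *mark* $\ell_\mu$, independent of everything else, and put $r_j(y)=\ell_{\mu_j(y)}/N$.

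Let $B$ be a Brownian motion in $\mathbb R^M$. A *predictor* is a process $(v_s)_{s\le1}$ in the unit ball, progressively measurable with respect to $B$. Put
$$\Lambda_\varphi(y,v)=\min_{0\le a\le1}\Big\{\varphi(a)+\int_a^1(2y\cdot v_s-|v_s|^2)\,ds\Big\}.\tag{2.4}$$
For $|y|\le1$ this lies in $[-3,1]$ and is $2$-Lipschitz in $y$. Finally, for given marks, define
$$\mathcal F_k(T)=\sup_{\varphi\in\mathcal C,\,v}\ \mathbb E_B\max_{y\in T}\Big\{\mathcal S_\varphi\big(h(y),r(y)\big)-\beta\chi(y)+\frac{\beta}{\sqrt N}\,\hat y\cdot B_1+\frac{\beta^2}2\Lambda_{\varphi^*}(\hat y,v)\Big\}.\tag{2.5}$$

### 2.3. Results.

**Theorem 2.1.** *Let $\beta,K>0$. There is $C<\infty$, and for every $k\ge1$ there are $c_k>0$ and $N_k<\infty$, such that for all $N\ge N_k$, all $M$, and all potentials of complexity at most $K$,*
$$\mathbb P\Big[\Big|\frac1N\ln Z-\mathcal F_k(T)\Big|>Ck^{-1/6}\Big]\le e^{-c_kN}.$$

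**Remark.** Since $Z$ and $\mathcal F_k$ are independent, both are essentially deterministic. The pattern matrix and the sum over configurations have disappeared from (2.5). A problem in $\mathbb R^M$ remains because $E$ is an arbitrary function on that space. The potentials for different $N$ are unrelated, so we give a uniform approximation rather than a limit.

**Corollary 2.2.** *For a convex $1$-Lipschitz function $E$ on $\mathbb R^M$, with Legendre transform $E^*$, let $\mathcal F_k^0(E)$ be (2.5) with $T=\operatorname{dom}E^*$, $\chi=E^*$, $r\equiv0$, and a supremum over $y$. For all $\alpha,\beta>0$,*
$$\lim_{k\to\infty}\limsup_{N\to\infty}\ \sup_{M\le\alpha N}\ \sup_E\Big|\frac1N\mathbb E\ln Z-\mathcal F_k^0(E)\Big|=0.$$

The formula also localizes the Gibbs measure.

**Corollary 2.3.** *In the setting of Theorem 2.1, let $\emptyset\ne T'\subset T$. With probability at least $1-2e^{-c_kN}$, the configurations for which the maximum defining $E(m(\sigma))$ is attained in $T'$ have Gibbs mass at most*
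$$\exp N\big(\mathcal F_k(T')-\mathcal F_k(T)+2Ck^{-1/6}\big).$$

For symmetric patterns, a bound on a Gaussian width suffices to reduce to (2.1).

**Proposition 2.4.** *Let $\varrho$ be symmetric and let $E$ be convex and $1$-Lipschitz, with $\mathbb E\sup_{y\in\operatorname{dom}E^*}y\cdot B_1\le K\sqrt N$. For every $\varepsilon>0$ there is a non-random potential $E'$ of complexity at most $K'(K,\varepsilon,\varrho)$ such that $\mathbb E\max_\sigma|E(m(\sigma))-E'(m(\sigma))|\le\varepsilon$.*

### 2.4. Examples.

*Sparse slopes.* Suppose all $\hat y$ vanish. Then $v=0$ and $\varphi(a)=a$ are optimal, and by (3.5) below so is $\pi=\delta_0$. For bounded $M$, (2.5) thus becomes asymptotically $\max_y\{\mathbb E\ln\cosh(\beta y\cdot\eta)-\beta\chi(y)\}$, the expression given by the transfer principle of [BG]. For $E=\max_\mu m_\mu$ with $M=\lfloor e^{RN}\rfloor$ Bernoulli patterns, the largest mark is about $RN$, and we obtain
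$$\inf_{\theta\ge1}\ \frac{R+\ln\cosh\beta\theta}{\theta}.$$
So the marks cannot be omitted.

*Linear load.* Corollary 2.2 covers every norm of $m$ that is dominated by the Euclidean one. It also covers positive quadratic forms of bounded norm, since these can be made Lipschitz outside a ball which contains all $m(\sigma)$ with high probability.

*Exponential load.* Proposition 2.4 covers the potential $(\gamma N)^{-1}\ln\sum_\mu e^{\gamma Nm_\mu}$, $\gamma>0$, when $\ln M=O(N)$. The class (2.1) is closed under maxima and averages of two potentials, with a change of $K$. It contains models in which exponentially many groups of patterns compete, each group activating its own polyhedral function of $\alpha N$ further overlaps. In such models both the jumps and the control problem are present.

## 3. Nested means

We allow variables with values in a finite set to be integrated against counting measure. All functions below grow at most linearly in their Gaussian arguments. With $D_l=X_l-X_{l-1}$, the *tilted law* $\mathbb Q$ is the probability with density $\prod_le^{\zeta_lD_l}$. We also write $\mathbb Q$ for its expectation.

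### 3.1. Elementary inequalities.

**Lemma 3.1.** *(i) Fix any order. Let $\mathcal N'$ be obtained by changing one exponent $\zeta_l$ to $\zeta_l/(1-s)$, where $s=0$ is allowed. Suppose all old and new exponents lie in $[\underline\zeta,\overline\zeta]$. For $Y$ with values in $[-\infty,\infty)$,*
$$\underline\zeta^{-1}\ln\mathbb Qe^{\underline\zeta(Y+sD_l)}\le\mathcal N'[X+Y]-\mathcal N[X]\le\overline\zeta^{-1}\ln\mathbb Qe^{\overline\zeta(Y+sD_l)}.\tag{3.1}$$

*(ii) Among all orders, the sorted one gives the largest nested mean.*

*(iii) Let $\eta^1,\dots,\eta^L$ each have the law of $\eta$; they may depend on one another. Let $\mathcal N^\theta$ be the sorted nested mean with $\eta$ as an additional variable of exponent $\theta$. Then*
$$\mathbb E\,\mathcal N\big[\max_lX(\cdot,\eta^l)\big]\le\mathcal N^\theta[X]+\theta^{-1}\ln L.$$

**Proof.** (i) Let primes refer to $\mathcal N'[X+Y]$. The differences $\Delta_j=X_j'-X_j+sD_l\mathbf 1_{j\ge l}$ satisfy
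$$\Delta_{j-1}=(\zeta_j')^{-1}\ln\mathbb Q\big[e^{\zeta_j'\Delta_j}\,\big|\,z_1,\dots,z_{j-1}\big].$$
By Jensen's inequality the right side increases with $\zeta_j'$. Replace all exponents by $\underline\zeta$, or all by $\overline\zeta$.

(ii) Apply Minkowski's integral inequality to adjacent variables.

(iii) The variables with exponents at least $\theta$ act on $e^{\theta X}$ by a mixed norm, which is subadditive. So the maximum may be replaced by a sum taken after these variables are integrated. The remaining variables act by $L^p$-means with $p<1$, which are concave and increasing. Jensen's inequality gives $\mathbb Ee^{\theta\mathcal N[\max X]}\le Le^{\theta\mathcal N^\theta[X]}$, and the claim follows. ∎

### 3.2. Brownian blocks.

Suppose a Brownian motion $B$ enters $X$ only through a term $\lambda\,\omega\cdot B_1$, where $|\omega|\le1$ and $\omega$ is a function of later variables. Suppose that the increments of $B$ over consecutive intervals, called *blocks*, are among the variables.

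Splitting a block into two with the same exponent changes nothing. Hence (2.2) defines partial means $\Phi_\tau$ and a filtration $\mathcal G_\tau$ in continuous time. In a block of exponent $\zeta$, as a function of the current value of $B$,
$$\partial_\tau\Phi+\tfrac12\Delta\Phi+\tfrac\zeta2|\nabla\Phi|^2=0,\qquad\nabla\Phi=\lambda m_\tau,\qquad m_\tau=\mathbb Q[\omega|\mathcal G_\tau].$$
If $\Phi$ and $m$ are evaluated along $B+\lambda\int\zeta v\,d\tau$, for bounded adapted $v$, then Itô's formula gives
$$d\Phi=\lambda m\cdot dB+\tfrac12\zeta\lambda^2\big(|v|^2-|v-m|^2\big)\,d\tau.\tag{3.2}$$
By Girsanov's theorem, under $\mathbb Q$ there is a Brownian motion $W$ with
$$dB=\lambda\zeta m\,d\tau+dW.\tag{3.3}$$
The drift is Lipschitz, so the solution is strong. The increment $D$ of $\Phi$ over a block is
$$D=\lambda\int m\cdot dW+\tfrac12\zeta\lambda^2\int|m|^2d\tau.\tag{3.4}$$
By (3.1), for a fixed order,
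$$\partial_\zeta\mathcal N[X]=\zeta^{-1}\mathbb QD=\tfrac12\lambda^2\int\mathbb Q|m|^2d\tau.\tag{3.5}$$

Let $C_\tau$ be the conditional covariance matrix of $\omega$. If all later exponents are at least $\zeta$, then (3.1) applied to linear $Y$ gives $\nabla^2\Phi\succeq\zeta\lambda^2C_\tau$. Since $dm=\lambda^{-1}\nabla^2\Phi\,dW$ and $|m|\le1$,
$$\zeta^2\lambda^2\int\mathbb Q\|C_\tau\|_{HS}^2\,d\tau\le1.\tag{3.6}$$

## 4. Gaussian couplings

The condensed patterns will leave behind random, non-product weights on the spins and on the slopes. We therefore need the Gaussian problem with arbitrary weights.

Let $\Sigma$ be a finite set of unit vectors and $T$ a finite family of vectors of norm at most one, in two Euclidean spaces. Let $g_1,g_2$ be real functions on them. Write $\omega=(\omega_1,\omega_2)=(x,y)\in\Omega=\Sigma\times T$. Fix $\kappa\ge2$, and for $A\subset\Omega$ put
$$[H]_A=\ln\sum_x\Big(\sum_{y:(x,y)\in A}e^{\kappa H(x,y)}\Big)^{1/\kappa}.$$
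Thus $x$ has exponent $1$ and $y$ has exponent $\kappa$. With a standard Gaussian matrix $G$, let
$$F=\mathbb E\big[g_1(x)+g_2(y)+\lambda\,x\cdot Gy\big]_\Omega.$$
For $\varphi\in\mathcal C$ write $\varphi_1=\varphi$ and $\varphi_2=\varphi^*$. Given independent Brownian motions $B^i$ and predictors $v^i$, set
$$J_i(\omega_i)=g_i(\omega_i)+\lambda\,\omega_i\cdot B^i_1+\tfrac12\lambda^2\Lambda_{\varphi_i}(\omega_i,v^i),$$
$$Y_1=\ln\sum_xe^{J_1(x)},\qquad Y_2=\kappa^{-1}\ln\sum_ye^{\kappa J_2(y)},$$
$$V_i(\varphi)=\sup_{v^i}\mathbb EY_i,\qquad V_i^+(\varphi)=\sup_{v^i}\lambda\ln\mathbb Ee^{Y_i/\lambda}\ \ge V_i(\varphi).$$

**Theorem 4.1.** *For fixed $\kappa$, as $\lambda\to\infty$, uniformly in the dimensions and in $\Sigma,T,g_1,g_2$,*
$$\sup_\varphi\,(V_1^++V_2^+)-o(\lambda^2)\le F+\tfrac12\lambda^2\le\sup_\varphi\,(V_1+V_2)+o(\lambda^2).$$

### 4.1. The interpolation.

Fix $\delta<1/2$, $\epsilon=\delta^3$, and an integer $n\ge2/\epsilon$. In this section $o(1)$ refers to $\lambda\to\infty$ with $\kappa,\delta,n$ fixed. We write $\mathrm{err}$ for any quantity that vanishes when $\lambda\to\infty$, then $n\to\infty$, then $\delta\to0$. Both are uniform in all other data.

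Let $\pi=(\pi_1,\pi_2)$ be two probabilities on $\{0,1/n,\dots,1\}$, with weights $\pi_{i,l}$. Cut each $B^i$ into $n$ equal blocks. Give the $l$-th block the exponent $\zeta_{i,l}=\pi_{i,0}+\dots+\pi_{i,l-1}$, where exponent zero means ordinary expectation. Put
$$H_t(\omega)=g_1+g_2+\lambda\sqrt t\,x\cdot Gy+\lambda_t\,(x\cdot B_1^1+y\cdot B_1^2),\qquad\lambda_t=\lambda\sqrt{1-t}.$$
Let $f_A(t,\pi)$ be the nested mean of $[H_t]_A$ with the blocks sorted, and with $G$ as outermost variable, of exponent $1/\lambda$. At $t=1$ it does not depend on $\pi$. By Gaussian concentration, $f_\Omega(1)=F+O(\lambda)$.

Number the Gaussian variables $j=0,\dots,2n$ from the outside. Let $\Phi_j$ be the partial mean depending on the variables $0,\dots,j$. Let $w_j$ be the exponent of the next variable minus that of variable $j$. The logarithm of the density of $\mathbb Q$ is
$$\kappa H_t(\omega)-\frac{\kappa-1}\kappa\ln\sum_{y':(x,y')\in A}e^{\kappa H_t(x,y')}-\sum_jw_j\Phi_j+\text{const}.\tag{4.1}$$
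Suppose variable $j$ enters $H_t$ as $\sqrt s\,\mathbf e(\omega)\cdot z_j$, with $z_j$ standard Gaussian. Integration by parts against (4.1) gives
$$2\partial_sf_A=\mathbb Q\Big[\kappa|\mathbf e|^2-(\kappa-1)\big|\mathbb Q[\mathbf e|z,x]\big|^2-\sum_{j'\ge j}w_{j'}\big|\mathbb Q[\mathbf e|z_0,\dots,z_{j'}]\big|^2\Big].$$
Since $|x|=1$, the first two terms agree for $\mathbf e=x\otimes y$ and $\mathbf e=y$. They add up to $1$ for $\mathbf e=x$.

Let $R_i(\tau)$ be the scalar product of the $i$-th components of two copies of $\omega$ that are conditionally independent given $\mathcal G_\tau$. Let $q_i(\tau)$ be the time for which $B^i$ has run, and $\tau_j$ the time at which variable $j$ is complete. We obtain
$$\frac2{\lambda^2}\partial_tf_A=-1-\sum_jw_j\,\mathbb Q\big[R_1R_2-q_1R_1-q_2R_2\big](\tau_j).\tag{4.2}$$
Formulas (4.1) and (4.2) also hold for unsorted orders.

For $u\in[0,1]$, evaluation at *level* $u$ means evaluation at the time when exactly the blocks of exponent at most $u$ have run. Then $q_i(u)$ is the quantile function of $\pi_i$. If all block exponents exceed $1/\lambda$, the sum in (4.2) is an integral over $u\in[1/\lambda,1]$. We put $m^i_\tau=\mathbb Q[\omega_i|\mathcal G_\tau]$ and $p_i=\mathbb QR_i=\mathbb Q|m^i|^2$, which is non-decreasing.

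### 4.2. Concentration on a good subset.

Let $\Pi$ be the set of $\pi$ with all weights at least $e^{-1/\epsilon}/(n+1)$.

**Lemma 4.2.** *Let $\nu$ be a probability on $\Omega$. Suppose that for some $(t,\pi)$ and all $A\subset\Omega$,*
$$f_A(t,\pi)\ge f_\Omega(t,\pi)-6\lambda^2+\lambda\ln\nu(A).\tag{4.3}$$
*Then for large $\lambda$ there is a set $A$ with $\nu(A)\ge1/\lambda$ such that, in the system restricted to $A$,*
$$\mathbb Q|D-\mathbb QD|=o(\lambda^2)$$
*for every block, uniformly in $t\in[0,1]$ and $\pi\in\Pi$.*

We call such a set *good*.

**Proof.** Let $\Theta$ be the space of parameters $\vartheta$ consisting of $t\in[0,1]$, any order of the blocks, and any block exponents in $[0,2]$. By (3.5) and (4.2), for each order the functions $f_A/\lambda^2$ are Lipschitz with a constant depending only on $n$. Different orders agree when the block exponents are equal, so the oscillation on $\Theta$ is also bounded. Fix $\rho>0$ and a finite net $\Theta'$ that approximates all these functions within $\rho$.

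Start with $A=\Omega$. Replace $A$ by a subset $A'$ whenever $\nu(A')\ge\nu(A)/2$ and $f_{A'}<f_A-\rho\lambda^2$ at some point of $\Theta'$. Since $f_A$ is monotone in $A$, after $j$ steps its value at some point has dropped by at least $j\rho\lambda^2/|\Theta'|$. By (4.3) the drop is at most $C_n\lambda^2+j\lambda\ln2$. So for large $\lambda$ the procedure stops after a bounded number of steps. The final set satisfies
$$f_{A'}\ge f_A-3\rho\lambda^2\ \text{ on }\Theta,\qquad\text{for all }A'\subset A\text{ with }\nu(A')\ge\nu(A)/2.\tag{4.4}$$

Now let $\vartheta=(t,\pi)$ be sorted, with $\pi\in\Pi$. For large $\lambda$ all $w_j$ are non-negative, and the $\Phi_j$ are convex. Thus (4.1) is concave in the Gaussian variables. Conditionally on $\omega$, these variables have a log-concave density with respect to the standard Gaussian measure.

Under such a law every $L$-Lipschitz function $\psi$ satisfies $\mathbb Ee^{\psi-\mathbb E\psi}\le e^{L^2/2}$ (see [BL]). The increment $D$ is $2\sqrt2\lambda$-Lipschitz. With $\bar D(\omega)=\mathbb Q[D|\omega]$ we get
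$$\mathbb Q\big[e^{a(D-\bar D(\omega))}\,\big|\,\omega\big]\le e^{4a^2\lambda^2},\qquad a\in\mathbb R.$$

Let $d$ be a median of $\bar D$ under $\nu(\cdot|A)$, and put $A_\pm=\{\omega\in A:\pm(\bar D-d)\le0\}$. For $0<s\le1/2$, let $\vartheta_\pm$ be obtained by dividing the exponent of the block by $1\mp s$. Apply (3.1), then (4.4), then (3.1) with $Y=\ln\mathbf 1_{A_\pm}$:
$$\begin{aligned}\lambda\ln\mathbb Qe^{\pm s(D-d)/\lambda}&\le f_A(\vartheta_\pm)-f_A(\vartheta)\mp sd\\&\le3\rho\lambda^2+f_{A_\pm}(\vartheta_\pm)-f_A(\vartheta)\mp sd\\&\le3\rho\lambda^2+\kappa^{-1}\ln\mathbb Q\big[e^{\pm\kappa s(D-d)}\mathbf 1_{A_\pm}\big]\le(3\rho+4\kappa s^2)\lambda^2.\end{aligned}$$
Hence
$$\mathbb Q|D-d|\le(3\rho/s+4\kappa s)\lambda^2+(\lambda/s)\ln2.$$
Take $s=\sqrt\rho$, and let $\rho\to0$ sufficiently slowly with $\lambda$. ∎

**Lemma 4.3.** *Let $A$ be good, $t\le1-\delta$ and $\pi\in\Pi$. If a block of $B^i$ starts no earlier than $\tau$ and ends at $\tau'$, then*
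$$\operatorname{Var}R_i(\tau)\le6\big(p_i(\tau')-p_i(\tau)\big)+o(1).$$

**Proof.** Drop the index $i$, and let a bar denote the time average over the block. By (3.4) and Lemma 4.2, $\operatorname{Var}\overline{|m|^2}=o(1)$. The quantity
$$\mathbb QR(s)^2=\mathbb Q\big\|\mathbb Q[\omega\otimes\omega|\mathcal G_s]\big\|_{HS}^2$$
is non-decreasing in $s$, and is at most $\mathbb Q|m_s|^4+3\mathbb Q\|C_s\|_{HS}$. By (3.6), $\mathbb QR(\tau)^2\le\mathbb Q\overline{|m|^4}+o(1)$. Moreover,
$$\overline{|m|^4}-\big(\overline{|m|^2}\big)^2\le\overline{(|m|^2-|m_\tau|^2)^2}\le4\,\overline{|m-m_\tau|^2}.$$
Therefore $\mathbb QR(\tau)^2\le p(\tau')^2+4(p(\tau')-p(\tau))+o(1)$. Subtract $p(\tau)^2$. ∎

### 4.3. The optimal parameters.

Let $\mathcal C_\delta$ consist of the $\varphi\in\mathcal C$ with Lipschitz derivative, $\varphi'(0)=0$, $\varphi'(1)=1$ and $\delta\le\varphi''\le1/\delta$. It is convex, compact and stable under conjugation. As $\delta\to0$ it becomes uniformly dense in $\mathcal C$. Define
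$$\mathcal P_A(t,\pi,\varphi)=f_A(t,\pi)+\frac{\lambda_t^2}2\Big\{-1+\sum_{i,l}\pi_{i,l}\Big(\varphi_i(l/n)+\epsilon\ln\big((n+1)\pi_{i,l}\big)\Big)\Big\},$$
$$\Xi_A(t)=\max_{\varphi\in\mathcal C_\delta}\min_\pi\mathcal P_A(t,\pi,\varphi).$$
The entropy term is non-negative. Let $\varphi'_{i,l}$ be the average of $\varphi_i'$ over $[(l-1)/n,l/n]$.

**Lemma 4.4.** *For $t<1$ and $\varphi\in\mathcal C_\delta$, the minimizer $\pi$ is unique and lies in $\Pi$. Its weights are at most $e/(n\epsilon)$. There are numbers $\bar p_{i,l}\in[p_i(\zeta_{i,l}-),p_i(\zeta_{i,l})]$ with*
$$n\epsilon\ln(\pi_{i,l}/\pi_{i,l-1})=\bar p_{i,l}-\varphi'_{i,l}.\tag{4.5}$$
*Moreover,*
$$\int_0^1\big|p_i(u)-\varphi_i'(q_i(u))\big|\,du=\mathrm{err}.\tag{4.6}$$

**Proof.** Fix $G$ and an order. By (3.2), the nested mean over the blocks is the supremum over adapted $v$ of the expectation of
$$[H_t]_A\Big(B+\lambda_t\int\zeta v\Big)-\frac{\lambda_t^2}2\int\zeta|v|^2.$$
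This is convex in the exponents. Convexity survives the maximum over orders (Lemma 3.1(ii)) and the exponential mean over $G$. So $\mathcal P_A$ is strictly convex in $\pi$. The minimizer is interior, since $f_A$ is Lipschitz and the entropy has infinite slope at the boundary.

Vary the single exponent $\zeta_{i,l}$. By (3.5), both one-sided derivatives of $f_A$ lie in $\frac{\lambda_t^2}{2n}[p_i(\zeta_{i,l}-),p_i(\zeta_{i,l})]$. This gives (4.5).

Drop the index $i$, and let $d_l$ be the right side of (4.5). Since $|d_l|\le1$, we have $\pi\in\Pi$, and at least $n\epsilon$ weights are within a factor $e$ of the largest. This proves the bound on the weights.

By the mean value theorem and summation by parts,
$$\frac1{2n\epsilon}\sum_{l=1}^n\pi_ld_l^2\le\sum_{l=1}^nd_l(\pi_l-\pi_{l-1})=d_n\pi_n-d_1\pi_0-\sum_{l=1}^{n-1}(d_{l+1}-d_l)\pi_l\le\frac1{n\delta}.$$
The last step uses that $\bar p_l\in[0,1]$ is non-decreasing and that $\varphi\in\mathcal C_\delta$. Thus $\sum\pi_ld_l^2\le2\delta^2$. Finally, $q(u)=l/n$ on an interval of length $\pi_l$, and there $\bar p_l\le p(u)\le\bar p_{l+1}$, with $\bar p_0=0$ and $\bar p_{n+1}=1$. This yields (4.6). ∎

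**Lemma 4.5.** *If $A$ is good, then $\Xi_A(0)=f_A(1)+\lambda^2\,\mathrm{err}$.*

**Proof.** The function $\Xi_A$ is Lipschitz, and $\Xi_A(1)=f_A(1)$. Let $t$ be a point of differentiability, and let $(\varphi,\pi)$ be optimal at $t$. The minimizer is unique, so by the envelope theorem $\min_\pi\mathcal P_A(\cdot,\pi,\varphi)$ is differentiable at $t$. It touches $\Xi_A$ from below. Hence $\Xi_A'(t)=\partial_t\mathcal P_A(t,\pi,\varphi)$.

The entropy term in the braces is at most $2\epsilon\ln(2e/\epsilon)$. By (4.2), $|\Xi_A'|$ is at most an absolute constant times $\lambda^2$. It therefore suffices to consider $t\le1-\delta$.

Apply Lemma 4.3 at each level with the next block of $B^1$. This gives
$$\int_0^1\operatorname{Var}R_1(u)\,du\le7\max_l\pi_{1,l}+o(1)=\mathrm{err}.$$
So $\mathbb QR_1R_2$ may be replaced by $p_1p_2$ in (4.2). By (4.6), $p_i$ may then be replaced by $\tilde p_i=\varphi_i'(q_i)$. Since $q_i\tilde p_i-\varphi_i(q_i)=\varphi_i^*(\tilde p_i)$, we obtain
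$$\frac2{\lambda^2}\Xi_A'(t)=\int_0^1\big[\varphi^*(\tilde p_1)+\varphi(\tilde p_2)-\tilde p_1\tilde p_2\big]du+\mathrm{err}.\tag{4.7}$$
The integral is non-negative by Young's inequality.

To bound it from above, move $\varphi$ along the segment towards some $\psi\in\mathcal C_\delta$. The derivative of $\varphi^*(a)$ is $-(\psi-\varphi)(\varphi_2'(a))$. Optimality of $\varphi$ and the envelope theorem give
$$\int(\psi-\varphi)(q_1)\,du\le\int(\psi-\varphi)(\tilde p_2)\,du.$$
Also $\psi(q_1)+\psi^*(\tilde p_1)\ge q_1\tilde p_1=\varphi(q_1)+\varphi^*(\tilde p_1)$. Together these imply
$$\int\big[\varphi^*(\tilde p_1)+\varphi(\tilde p_2)\big]du\le\int\big[\psi^*(\tilde p_1)+\psi(\tilde p_2)\big]du.$$
Both $\tilde p_i$ are non-decreasing. Hence some $\psi_0\in\mathcal C$ has $\tilde p_1(u)$ as a subgradient at $\tilde p_2(u)$ for every $u$. For $\psi_0$ the right side equals $\int\tilde p_1\tilde p_2\,du$. Approximating $\psi_0$ within $\mathcal C_\delta$ shows that (4.7) is $\mathrm{err}$. ∎

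### 4.4. Proof of Theorem 4.1.

Put
$$U_i(a)=\varphi_i(a)+\int_a^1(2\omega_i\cdot v_s^i-|v^i_s|^2)\,ds,$$
so that $\Lambda_{\varphi_i}=\min U_i$. Let $\tilde J$ be $J_1+J_2$ with $\min U_i$ replaced by $\int U_i\,d\pi_i$. With $\zeta_i(s)=\pi_i[0,s]$,
$$\tilde J(\omega)=\sum_i\Big\{g_i+\lambda\,\omega_i\cdot\Big(B_1^i+\lambda\int\zeta_iv^i\Big)-\frac{\lambda^2}2\int\zeta_i|v^i|^2+\frac{\lambda^2}2\int\varphi_i\,d\pi_i\Big\}.\tag{4.8}$$

*Lower bound.* Fix $\varphi\in\mathcal C_\delta$ and predictors $v^1,v^2$, and put $\Gamma_A=\lambda\ln\mathbb Ee^{[J_1+J_2]_A/\lambda}$. This is a nested mean. Let $\nu$ be the law of $\omega$ under its tilted law for $A=\Omega$. By (3.1), $\Gamma_A\ge\Gamma_\Omega+\lambda\ln\nu(A)$.

By (4.8) and (3.2), for every $\pi$,
$$[J_1+J_2]_A\le[\tilde J]_A\le f_A(0,\pi)+\frac{\lambda^2}2\sum_i\int\varphi_i\,d\pi_i+\mathcal M,$$
where $\mathcal M$ is a stochastic integral with quadratic variation at most $2\lambda^2$. Therefore
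$$\Gamma_A\le f_A(0,\pi)+\frac{\lambda^2}2\sum_i\int\varphi_i\,d\pi_i+\lambda.\tag{4.9}$$
On the other hand, $\Lambda\ge-3$ and (3.5) give
$$\Gamma_\Omega\ge\mathbb E[H_0]_\Omega-3\lambda^2\ge f_\Omega(0,\pi)-4\lambda^2.$$
So (4.3) holds. For a good set $A$, (4.9) and Lemma 4.5 yield
$$\Gamma_\Omega\le\Xi_A(0)+\tfrac12\lambda^2+o(\lambda^2)\le F+\tfrac12\lambda^2+\lambda^2\,\mathrm{err}.$$
Since $\Gamma_\Omega=\sum_i\lambda\ln\mathbb Ee^{Y_i/\lambda}$, the first inequality of the theorem follows.

*Upper bound.* Let $\nu$ be the law of $\omega$ under $\mathbb Q$ for $t=1$ and $A=\Omega$. By (3.1), $f_A(1)\ge f_\Omega(1)+\lambda\ln\nu(A)$. So a good set $A$ exists, and $F\le\Xi_A(0)+\lambda^2\,\mathrm{err}$.

Let $(\varphi,\pi)$ be optimal at $t=0$, and work under the corresponding law $\mathbb Q$. Form $J_i$ and $\tilde J$ with the Brownian motions $W^i$ of (3.3), and with $v^i=m^i$ read in the time of $B^i$. The $W^i$ are independent. Conditionally on one of them, the other $v^i$ is a predictor. Hence $\mathbb Q[J_1+J_2]_A\le V_1(\varphi)+V_2(\varphi)$.

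By (3.4) and (4.8),
$$\mathbb Q[\tilde J]_A=f_A(0,\pi)+\frac{\lambda^2}2\sum_i\int\varphi_i\,d\pi_i=\Xi_A(0)+\tfrac12\lambda^2+\lambda^2\,\mathrm{err}.$$
The difference $\tilde J-H_0$ does not depend on $\omega$. So the gradient of the convex function $[\,\cdot\,]_A$ at $\tilde J$ is the conditional law of $\omega$, and
$$\mathbb Q[\tilde J]_A\le\mathbb Q[J_1+J_2]_A+\frac{\lambda^2}2\sum_i\mathbb Q\Big(\int U_i\,d\pi_i-\min U_i\Big).$$
It remains to show that the last expectations are $\mathrm{err}$.

Let $\bar U_i$ be $U_i$ with the integrand replaced by $\bar p_{i,l}$ on the $l$-th block. Both $\omega_i\cdot m^i$ and $|m^i|^2$ are conditional expectations of $R_i$. Lemma 4.3, applied with the following block of $B^i$, gives $\int_0^1\operatorname{Var}R_i\,ds\le13/n+o(1)$. On the $l$-th block, $p_i$ and $\bar p_{i,l}$ both lie in $[p_i(\zeta_{i,l}-),p_i(\zeta_{i,l})]$, and these intervals have total length at most one. Thus $\mathbb Q\|U_i-\bar U_i\|_\infty=\mathrm{err}$.

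By (4.5), $\pi_{i,l}$ is proportional to $e^{-\bar U_i(l/n)/\epsilon}$. Therefore
$$\int\bar U_i\,d\pi_i-\min\bar U_i\le\frac1n+\epsilon\sum_l\pi_{i,l}\ln\frac{\max_{l'}\pi_{i,l'}}{\pi_{i,l}}\le\frac1n+\epsilon\ln\frac{2e}\epsilon=\mathrm{err}.\qquad∎$$

## 5. Spins coupled to random lists

A *list* of length $L$ is a family of $L$ random words in $\mathbb R^N$, each of law $\varrho^{\otimes N}$ but not necessarily independent. Given $h\in\mathbb R^k$ and $k$ independent lists $(\eta^{j,l})_{l\le L_j}$, put
$$\mathcal W(\sigma)=\beta\sum_{j=1}^k\max_{l\le L_j}h_j\,\sigma\cdot\eta^{j,l}.$$
From now on $\lambda=\beta\sqrt N$, and $V_1(\varphi)$ is formed with $x=\sigma/\sqrt N$ and $g_1=\mathcal W-N\ln2$.

**Proposition 5.1.** *Fix $h,r,\varphi$ and $\varepsilon>0$.*

*(i) If $L_j\le e^{Nr_j}$ for all $j$, then $N^{-1}\mathbb EV_1(\varphi)\le\mathcal S_\varphi(h,r)+\beta^2/2$.*

*(ii) For large $N$ there are lists with $L_j\le e^{N(r_j+\varepsilon)}$ and $N^{-1}\mathbb EV_1(\varphi)\ge\mathcal S_\varphi(h,r)+\beta^2/2-\varepsilon$. Each list consists of all concatenations of words from finitely many lists of independent shorter words.*

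**Proof.** (i) Bound the minimum in (2.4) by a $\pi$-average and use (3.2). This gives
$$V_1(\varphi)\le\mathcal N\big[\beta\sigma\cdot B_1+\mathcal W(\sigma)\big]+\tfrac12\beta^2N\int\varphi\,d\pi.$$
Apply Lemma 3.1(iii) to one list at a time. The resulting nested mean is a sum over the sites, and we obtain the expression in (2.3).

(ii) *Step 1: one site.* For given $(\pi,\theta)$, let $\mathbb Q$ be the tilted law of the nested mean in (2.3), with the spin placed after all Brownian blocks. Under $\mathbb Q$ the variables are generated in order. On the blocks, $db=\beta\zeta m_s\,ds+dw$, where $m_s=\mathbb Q[\sigma|\mathcal G_s]$. The spin and the jumps are drawn from their tilted kernels. Let $\iota_0$ and $\iota_1,\dots,\iota_k$ be the mean relative entropies of these kernels with respect to the reference laws.

The increment $D$ has mean $\iota_0$ at the spin and mean $\iota_j/\theta_j$ at the $j$-th jump. On the blocks it is given by (3.4). Adding the increments, we find that the expression in braces in (2.3) equals
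$$\int U\,d\pi+\sum_j\frac{r_j-\iota_j}{\theta_j},\tag{5.1}$$
where
$$U(a)=\beta\,\mathbb Q\big[\sigma(w_1+h\cdot\eta)\big]-\iota_0+\frac{\beta^2}2\Big(\varphi(a)-1+\int_a^1\mathbb Qm_s^2\,ds\Big).$$
In particular, (5.1) is at least $\mathcal S=\mathcal S_\varphi(h,r)$. The functions $U$ are uniformly Lipschitz.

*Step 2: mixing.* We claim that the convex hull of the pairs $(U,\iota)\in C[0,1]\times\mathbb R^k$ meets the open convex set
$$\{\min U>\mathcal S-\varepsilon,\ \ \iota_j<r_j+\varepsilon\text{ for all }j\}.$$
Otherwise the Hahn–Banach theorem provides a measure $\pi_0\ge0$ and numbers $a_j\ge0$, not all zero, such that every pair satisfies
$$\int(U-\mathcal S+\varepsilon)\,d\pi_0+\sum_ja_j(r_j+\varepsilon-\iota_j)\le0.\tag{5.2}$$
Since $\iota_j\to0$ as $\theta_j\to0$, we cannot have $\pi_0=0$. Normalize $\pi_0$ to a probability. Take an admissible $\pi$ weakly close to $\pi_0$, and $\theta_j=1/(a_j+s)$ with $s>0$ small. Since $\iota_j\ge0$, the lower bound on (5.1) contradicts (5.2).

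Let $\sum_g\alpha_g(U^g,\iota^g)$ be a finite convex combination lying in this open set. Divide the sites into groups of sizes $N_g=\alpha_gN+O(1)$.

*Step 3: sampling.* For each $g$ and $j$, draw $\lceil e^{N_g(\iota_j^g+2s)}\rceil$ independent words of law $\varrho^{\otimes N_g}$. Let the $j$-th list consist of all concatenations. For small $s>0$ its length is at most $e^{N(r_j+\varepsilon)}$.

In group $g$, run $N_g$ copies of the corresponding one-site process, with the coordinates of $B$ in the role of $w$. When the $j$-th jump is due, let $\mathfrak d$ be the density of the product of the tilted kernels, and put $\Delta=e^{N_g(\iota_j^g+s)}$. Scan the words, accepting each with probability $\min(1,\mathfrak d/\Delta)$ by means of auxiliary uniform variables. Use the first accepted word, or the first word if none is accepted.

Given the past, put $a=\int\min(\mathfrak d,\Delta)\,d\varrho^{\otimes N_g}$. The law of an accepted word is within $1-a$ of the tilted kernel in total variation. No word is accepted with probability at most $\exp(-ae^{N_gs})$. For truly independent copies of the one-site process, the law of large numbers for $\ln\mathfrak d$ shows that $a\to1$ in probability. Coupling one jump at a time, the joint law of $B$, the chosen words and the spins is therefore within $o(1)$, in total variation, of that of independent copies.

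Given the lists and the uniform variables, $v_s=N^{-1/2}(m_{i,s})_{i\le N}$ is a predictor. Given also $B$, the spins follow the product of their tilted kernels. Insert this law in the Gibbs variational inequality for $Y_1$, and bound $\mathcal W$ from below by its value at the chosen words. After division by $N$ all terms are uniformly integrable, so they may be evaluated for independent copies. Since $\mathbb Q[2\sigma m_s-m_s^2]=\mathbb Qm_s^2$, the law of large numbers gives
$$\liminf_{N\to\infty}N^{-1}\mathbb EV_1(\varphi)\ge\min_a\sum_g\alpha_gU^g(a)+\frac{\beta^2}2>\mathcal S+\frac{\beta^2}2-\varepsilon.\qquad∎$$

## 6. Condensed patterns and proof of the results

We use two standard estimates.

First, every logarithm of a partition function below, and also $V_1(\varphi)$, is a convex and $C\sqrt N$-Lipschitz function of independent bounded or Gaussian entries. By Talagrand's inequality [T1, Theorem 6.6] and Gaussian concentration, any such function $X$ satisfies
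$$\mathbb P\big[|X-\mathbb EX|>\varepsilon N\big]\le Ce^{-c\varepsilon^2N}.\tag{6.1}$$
When marks are present, this holds conditionally on them.

Second, suppose each slope $y\in T$ is changed to some $y'$ with $|y-y'|\le\varepsilon$. The maximal inequality for at most $2^Ne^{KN}$ sub-Gaussian variables gives
$$\mathbb E\max_{\sigma,y}|\sigma\cdot\xi(y-y')|\le C\varepsilon N.\tag{6.2}$$
The same holds for a Gaussian matrix.

An event is called *overwhelming* if its complement has probability at most $e^{-c_kN}$ for large $N$, uniformly in $M$ and $E$.

### 6.1. Separating the condensed patterns.

Fix a finite $k^{-1/2}$-net, for the $\ell_1$-norm, of the Euclidean unit ball of $\mathbb R^k$. Call $T'\subset T$ *regular* if there are a point $h$ of the net and disjoint sets $I_1,\dots,I_k$ of indices, with union $I$, such that all $y\in T'$ satisfy
$$\mu_j(y)\in I_j\ \ (j\le k),\qquad\|h(y)-h\|_1\le k^{-1/2},\qquad\sum_{\mu\in I}\hat y_\mu^2\le1/k.$$
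Discarding unused indices, we may assume $|I_j|\le e^{KN}$.

**Lemma 6.1.** *$T$ is a union of at most $C_kN$ regular sets.*

**Proof.** Assign the indices independently to the $I_j$, with probability $1/(2k^2)$ for each $j$, and leave them unassigned otherwise. By Markov's inequality, a given $y$ satisfies the first and third conditions with probability at least $\frac12(2k^2)^{-k}$. So with positive probability $C_kN$ independent assignments serve all of $T$. Then subdivide according to $h$. ∎

For regular $T'$, let $Z'=\mathbb E_\sigma\exp\max_{y\in T'}H'(\sigma,y)$, where
$$H'(\sigma,y)=\beta\sum_jh_j\,\sigma\cdot\xi^{\mu_j(y)}+\beta\,\sigma\cdot G\hat y-\beta N\chi(y)$$
and $G$ is an independent standard Gaussian matrix. Put $f(T')=N^{-1}\mathbb E\ln Z'$.

**Lemma 6.2.** *For regular $T'$, $|N^{-1}\mathbb E\ln Z(T')-f(T')|\le Ck^{-1/6}$.*

**Proof.** By (6.2), at a cost $CNk^{-1/2}$ we may replace $h(y)$ by $h$ and delete the coordinates of $\hat y$ in $I$, in both models. The models then differ only in the columns outside $I$. Replace the maximum over $y$ by a sum with exponent $\kappa=2k^{1/6}$, at a cost $KN/\kappa$. As in [CH], interpolate these columns by $\sqrt t\,\xi+\sqrt{1-t}\,G$.

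The third derivative of $[H]$ in the entry $(i,\mu)$ is at most $C\kappa^2\langle|\hat y_\mu|^3\rangle$, where $\langle\cdot\rangle$ is the tilted average over $(\sigma,y)$. Since $|\hat y_\mu|\le k^{-1/2}$, we have $\kappa|\hat y_\mu|\le2$. So a bounded change of that entry changes the tilted weights by a bounded factor. Use Taylor's formula in $\xi_i^\mu$ and integration by parts in $G_i^\mu$. The second-order terms cancel, and the derivative of $\mathbb E[H]$ in $t$ is bounded in modulus by
$$C\kappa^2\sum_{i,\mu}\mathbb E\langle|\hat y_\mu|^3\rangle\le C\kappa^2Nk^{-1/2}\le CNk^{-1/6}.\qquad∎$$

### 6.2. Exchanging patterns for lists.

The next lemma compares two experiments. In the first, every index has its own word. In the second, few indices are retained, but each may use any word of a common list.

**Lemma 6.3.** *Let $(\xi^\mu)_{\mu\in I}$ be finitely many independent words, let $A_\mu$ be measurable sets, and put $p=\mathbb P[\exists\mu:\xi^\mu\in A_\mu]$. Retain each index independently with probability $q$, and take an independent list of length $L$. Let $p_{q,L}$ be the probability that some word of the list lies in $A_\mu$ for some retained $\mu$.*

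*(i) For every list, $p_{q,L}\le2\max(1,qL)\,p$.*

*(ii) For lists of independent words, $p\le C\sum_{j=0}^Jp_{2^{-j},2^j}$, where $J=\lceil\log_2|I|\rceil$.*

**Proof.** Let $a_\mu=\mathbb P[\xi^\mu\in A_\mu]$ and $s=\sum a_\mu$. Then $\frac12\min(1,s)\le p\le\min(1,s)$. The union bound $p_{q,L}\le\min(1,qLs)$ gives (i).

For (ii), let class $j<J$ consist of the $\mu$ with $2^{-j-1}<a_\mu\le2^{-j}$, and let class $J$ contain the rest. Let $s_j$ be the sum of the $a_\mu$ over class $j$, and take $L=1/q=2^j$.

If $j<J$, some index of the class is retained with probability at least $\frac12\min(1,s_j)$. The list then meets the set $A_\mu$ of the first such index with probability at least $1/4$.

If $j=J$, a given index of the class is the only retained index with probability at least $1/(eL)$. The list meets its set with probability at least $La_\mu/2$.

In both cases $p_{2^{-j},2^j}\ge\frac18\min(1,s_j)$. Sum over $j$. ∎

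For $r\in[0,\infty)^k$ let
$$T'(r)=\{y\in T':r_j(y)\ge r_j\text{ for all }j\}.$$
This retains each index of $I_j$ independently with probability $e^{-Nr_j}$. Given $k$ independent lists, put
$$Z^r=\mathbb E_\sigma\exp\Big(\mathcal W(\sigma)+\max_{y\in T'(r)}\{\beta\,\sigma\cdot G\hat y-\beta N\chi(y)\}\Big).$$
Let $f^r$ be the conditional expectation of $N^{-1}\ln Z^r$ given the marks. It equals $-\infty$ if $T'(r)$ is empty.

**Lemma 6.4.** *For $\varepsilon>0$ there is $\varepsilon'\in(0,\varepsilon)$ such that, for large $N$ and every regular $T'$:*

*(i) For any $r$, and lists as in Proposition 5.1(ii) with $L_j\le e^{N(r_j+\varepsilon')}$, the event $f^r\le f(T')+\varepsilon$ is overwhelming.*

*(ii) For some $r\in[0,K+1]^k$, with lists of $L_j=e^{Nr_j}$ independent words, $\mathbb P[f^r\ge f(T')-\varepsilon]\ge c_kN^{-k}$.*

**Proof.** Let $\gamma_\sigma$ be independent standard Gumbel variables. For any numbers $a_\sigma$, the difference $\max_\sigma(a_\sigma+\gamma_\sigma)-\ln\sum_\sigma e^{a_\sigma}$ is again standard Gumbel. Consider the event
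$$\max_{\sigma,y}\big(H'(\sigma,y)+\gamma_\sigma\big)>x+N\ln2.$$
Given everything except $(\xi^\mu)_{\mu\in I_j}$, it has the form $\{\exists\mu\in I_j:\xi^\mu\in A_\mu\}$, because each $y$ uses exactly one pattern of $I_j$. This remains true after other groups of patterns have been exchanged for lists.

The inequalities of Lemma 6.3 are linear in the probabilities. So they can be integrated and applied successively for $j=1,\dots,k$. With $\gamma$ an independent Gumbel variable, we obtain in case (i)
$$\mathbb P[\ln Z^r+\gamma>x]\le2^ke^{k\varepsilon'N}\,\mathbb P[\ln Z'+\gamma>x],$$
and in case (ii)
$$\mathbb P[\ln Z'+\gamma>x]\le C^k\sum_r\mathbb P[\ln Z^r+\gamma>x].$$
The last sum has at most $(CN)^k$ terms. Take $x=N(f(T')+\varepsilon/2)$ in the first inequality and $x=N(f(T')-\varepsilon/2)$ in the second. Apply (6.1) to $\ln Z'$, and to $\ln Z^r$ given the marks. Both claims follow if $k\varepsilon'$ is small enough in terms of $\varepsilon$. ∎

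### 6.3. Proof of Theorem 2.1.

Let $\mathcal F_k^+$ be (2.5) with $\mathbb E_B[\,\cdot\,]$ replaced by $\frac\lambda N\ln\mathbb E_B\exp(\frac N\lambda\,\cdot\,)$. Then $\mathcal F_k\le\mathcal F_k^+$, and both are monotone in $T$. Moreover,
$$\mathcal F_k^+(T_1\cup\dots\cup T_p)\le\max_a\mathcal F_k^+(T_a)+\beta N^{-1/2}\ln p.\tag{6.3}$$

Let $T'$ be regular and $\varepsilon=k^{-1/2}$. We claim that with overwhelming probability
$$f(T')-C\varepsilon\le\mathcal F_k(T')\le\mathcal F_k^+(T')\le f(T')+C\varepsilon.\tag{6.4}$$
In proving this we may replace $h(y)$ by $h$, since $\mathcal S_\varphi$ is $C$-Lipschitz for the $\ell_1$-norm.

Given the marks and the lists, Theorem 4.1 applies to $Z^r$, with the vectors $\hat y$, $y\in T'(r)$, and with $g_2=-\beta N\chi$. Replacing sums with exponent $\kappa$ by maxima costs at most $KN/\kappa$, so we may take $\kappa=\infty$. Write $V_2(\varphi,r)$ and $V_2^+(\varphi,r)$ for the resulting functionals. Then
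$$\frac1N\mathbb E_G\ln Z^r=\sup_\varphi\frac{V_1(\varphi)+V_2(\varphi,r)}N-\frac{\beta^2}2+o(1),\tag{6.5}$$
and the same holds with $V_2^+$ in place of $V_2$.

*Upper bound in (6.4).* With overwhelming probability all $r(y)$ lie in $[0,K+1]^k$. Take a finite grid in this cube, so fine that every $\mathcal S_\varphi(h,\cdot)$ varies by at most $\varepsilon$ on each cell. Take also a finite $\varepsilon$-net of $\mathcal C$. These choices do not depend on $N$.

For each grid point $r$ and each $\varphi$ in the net, use the lists of Proposition 5.1(ii) with accuracy $\varepsilon'$. By (6.5) and Lemma 6.4(i), with overwhelming probability
$$\mathcal S_\varphi(h,r)+N^{-1}V_2^+(\varphi,r)\le f(T')+3\varepsilon.$$
The $y$ for which $r(y)$ lies in the cell with lowest corner $r$ belong to $T'(r)$. So (6.3) gives the upper bound.

*Lower bound in (6.4).* Take $r$ from Lemma 6.4(ii). By (6.1) and the compactness of $\mathcal C$,
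$$\mathbb E\sup_\varphi|V_1(\varphi)-\mathbb EV_1(\varphi)|=o(N).$$
Hence (6.5) and Proposition 5.1(i) show that, with probability at least $c_kN^{-k}$,
$$\sup_\varphi\big\{\mathcal S_\varphi(h,r)+N^{-1}V_2(\varphi,r)\big\}\ge f(T')-2\varepsilon.\tag{6.6}$$
This is an increasing property of the sets of retained indices.

Put $r_j'=(r_j-s)_+$. Choose $s>0$, independent of $N$, so that $\mathcal S_\varphi(h,r')\ge\mathcal S_\varphi(h,r)-\varepsilon$ for all $\varphi$. The sets retained at $r'$ can be coupled to contain $\lfloor e^{sN}\rfloor$ independent copies of the sets retained at $r$. So with overwhelming probability (6.6) holds with $V_2(\varphi,r')$ in place of $V_2(\varphi,r)$. On $T'(r')$ we have $\mathcal S_\varphi(h,r(y))\ge\mathcal S_\varphi(h,r')$, which completes the proof of (6.4).

Now cover $T$ as in Lemma 6.1. Then
$$\max_{T'}Z(T')\le Z\le\sum_{T'}Z(T').$$
By (6.1) and Lemma 6.2, with overwhelming probability $N^{-1}\ln Z$ is within $Ck^{-1/6}$ of $\max_{T'}f(T')$. By (6.3) and (6.4), so is $\mathcal F_k(T)$. ∎

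### 6.4. The remaining statements.

**Proof of Corollary 2.2.** Divide $\operatorname{dom}E^*$ into cells of diameter at most $\varepsilon$, on which the indices $\mu_j(y)$ are constant and $h(y)$ varies by at most $\varepsilon$ in $\ell_1$. For large $N$, $e^{KN}$ cells suffice, with $K$ depending only on $\alpha$ and $\varepsilon$. In each cell keep one point at which $E^*$ is within $\varepsilon$ of its infimum on the cell.

Both $\mathbb E\max_\sigma|m(\sigma)|$ and $N^{-1/2}\mathbb E|B_1|$ are bounded in terms of $\alpha$ and $\varrho$. So this restriction changes $N^{-1}\mathbb E\ln Z$ and $\mathcal F_k^0$ by $O(\varepsilon)$, uniformly in $k$. With probability tending to one, all marks are below $\sqrt N$, so $r(y)$ may be replaced by $0$. Apply Theorem 2.1 and (6.1). Then let $N\to\infty$, $k\to\infty$ and $\varepsilon\to0$, in this order. ∎

**Proof of Corollary 2.3.** The mass in question is at most $Z(T')/Z(T)$. Apply Theorem 2.1 to both. ∎

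**Proof of Proposition 2.4.** By the majorizing measure theorem [T4], there are partitions $\mathcal A_n$ of $\operatorname{dom}E^*$ with $|\mathcal A_n|\le2^{2^n}$ such that, for every $y$,
$$\sum_n2^{n/2}\operatorname{diam}A_n(y)\le C\sqrt N.$$
Here $A_n(y)$ is the cell containing $y$. Let $n_0=\lceil\log_2N\rceil$ and fix an integer $J$. Every $y$ lies in a cell $A\in\mathcal A_n$, with $n_0\le n<n_0+J$, such that $2^{n/2}\operatorname{diam}A\le C\sqrt N/J$.

For each such cell choose $y_A\in A$ and put
$$E_A(m)=\sup_{y\in A}\{(y-y_A)\cdot m-E^*(y)\}.$$
Then $E(m)=\max_A\{y_A\cdot m+E_A(m)\}$. The variable $E_A(m(\sigma))$ is a convex function of the patterns, with Lipschitz constant at most $C2^{-n/2}/J$. By symmetry its mean, $-\chi_A$, does not depend on $\sigma$.

There are at most $4^{2^n}$ pairs $(A,\sigma)$ at level $n$. Talagrand's inequality and a union bound give
$$\mathbb E\max_{A,\sigma}\big|E_A(m(\sigma))+\chi_A\big|\le C/J.$$
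Take $J\ge C/\varepsilon$ and $E'(m)=\max_A\{y_A\cdot m-\chi_A\}$. This potential has complexity at most $2^{J+1}$. ∎

## References

[A+] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, "Free energy of the Hopfield model", arXiv:2611.03306.

[AGS] D.J. Amit, H. Gutfreund and H. Sompolinsky, "Statistical mechanics of neural networks near saturation", Ann. Phys. **173**, 30–67 (1987).

[AC] A. Auffinger and W.-K. Chen, "The Parisi formula has a unique minimizer", Commun. Math. Phys. **335**, 1429–1444 (2015).

[BD] A. Barra and F. Durante, "Existence of the thermodynamic limit for the Hopfield model", arXiv:2610.41938.

[BS] E. Bates and Y. Sohn, "Balanced multi-species spin glasses", preprint (2025).

[BL] S.G. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities", Geom. Funct. Anal. **10**, 1028–1052 (2000).

[BK] E. Bolthausen and N. Kistler, "A quenched large deviation principle and a Parisi formula for a perceptron version of the GREM", in *Probability in Complex Physical Systems*, Springer (2012).

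[BM] J. Boursier and J.-C. Mourrat, "Free energy of non-convex multi-species Ising spin glasses with external fields", arXiv:2610.18350.

[BG] A. Bovier and V. Gayrard, "Hopfield models as generalized random mean field models", arXiv:cond-mat/9607103; in *Mathematical Aspects of Spin Glasses and Neural Networks*, Birkhäuser (1998).

[CCM] F. Camilli, P. Contucci and E. Mingione, "The solution of the Hopfield model with Gaussian patterns", arXiv:2610.32618.

[CH] P. Carmona and Y. Hu, "Universality in Sherrington–Kirkpatrick's spin glass model", Ann. Inst. H. Poincaré Probab. Statist. **42**, 215–222 (2006).

[CHI] H.-B. Chen, F.-H. Ho and V. Issa, "Free energy of non-convex vector spin glasses", arXiv:2610.18744.

[CIM] H.-B. Chen, V. Issa and J.-C. Mourrat, "Free energy of non-convex multi-species spin glasses with centered Ising spins", arXiv:2606.16636.

[CM] H.-B. Chen and J.-C. Mourrat, "Free energy of non-convex multi-species spherical spin glasses", arXiv:2609.32710.

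[D+] M. Demircigil, J. Heusel, M. Löwe, S. Upgang and F. Vermet, "On a model of associative memory with huge storage capacity", J. Stat. Phys. **168**, 288–299 (2017).

[G] F. Guerra, "Broken replica symmetry bounds in the mean field spin glass model", Commun. Math. Phys. **233**, 1–12 (2003).

[HJMR] P. Harsha, R. Jain, D. McAllester and J. Radhakrishnan, "The communication complexity of correlation", IEEE Trans. Inform. Theory **56**, 438–449 (2010).

[Ho] J.J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities", Proc. Natl. Acad. Sci. USA **79**, 2554–2558 (1982).

[I] "Interpolation is all you need: mean-field spin-glasses beyond convexity", arXiv:2612.24240.

[JT] A. Jagannath and I. Tobasco, "A dynamic programming approach to the Parisi functional", Proc. Amer. Math. Soc. **144**, 3135–3150 (2016).

[LM] C. Lucibello and M. Mézard, "Exponential capacity of dense associative memories", Phys. Rev. Lett. **132**, 077301 (2024).

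[Mo] J.-C. Mourrat, "Un-inverting the Parisi formula", preprint (2023).

[O] OpenAI, "The free energy of the Ising random perceptron", preprint (2026).

[PF] L.A. Pastur and A.L. Figotin, "Exactly soluble model of a spin glass", Sov. J. Low Temp. Phys. **3**, 378–383 (1977).

[R+] H. Ramsauer et al., "Hopfield networks is all you need", ICLR (2021).

[T1] M. Talagrand, "A new look at independence", Ann. Probab. **24**, 1–34 (1996).

[T2] M. Talagrand, "Rigorous results for the Hopfield model with many patterns", Probab. Theory Relat. Fields **110**, 177–276 (1998).

[T3] M. Talagrand, "The Parisi formula", Ann. of Math. **163**, 221–263 (2006).

[T4] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*, Springer (2014).
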